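# Oracle ROC confidence bands when important features are never measured: Identification and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** The oracle receiver operating characteristic (ROC) curve describes a classifier that knows every important feature. Conformal bands for this curve require a consistent estimate of the oracle logit, which cannot exist when a feature is unrecorded. We show that, in a logistic model, the curve can nevertheless be recovered from the scores and labels of one mis-specified classifier. The missed part of the logit must be independent of the score and light-tailed; its distribution is otherwise unknown. We construct simultaneous bands with finite-sample coverage for every score distribution, and we determine the best attainable rate of shrinkage. For Gaussian scores this rate is $n^{-R^2/(1+R^2)+o(1)}$, where $R^2$ is the share of the oracle logit captured by the classifier. The same rate is optimal for the Youden index, the area under the curve and the conditional odds ratio.

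*Key words and phrases:* Logistic model, minimax rate, non-collapsibility, omitted variables, Youden index.

## 1. Introduction

A classifier that omits important features has an ROC curve below that of the oracle. Zheng, Yang and Song (2025) argue that a confidence band should account for this gap: it should cover the oracle curve, and it should be narrower for a better classifier. They illustrate that the bootstrap fails on both counts and propose a conformal band. Its guarantee assumes a proxy that is consistent for the oracle logit.

When an important feature is absent from the data, no such proxy exists. It is then unclear whether the data say anything about the oracle curve. This article answers that question when the missed part of the logit is independent of the classifier's score, a setting that contains their omitted-feature examples.

### 1.1 Problem setting and oracle ROC curve

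Let $\sigma(u)=1/(1+e^{-u})$. Given all features, recorded or not, the label is $Y\sim Ber\{\sigma(\eta^*)\}$, where $\eta^*$ is the oracle logit. A classifier, trained on separate data and held fixed, produces a score $T$. We observe only $n$ independent copies of $(T,Y)$.

**Condition 1.** $\eta^*=bT+U$, where $b>0$ and $U$ is independent of $T$.

The slope $b$ is the conditional log odds ratio of the score. It is unknown, as are the distributions $F$ of $T$ and $G$ of $U$. The law of the data is determined by $F$ and the calibration curve
$$m_{b,G}(t)=P(Y=1\mid T=t)=\int\sigma(bt+u)\,G(du). \tag{1.1}$$

Put $W=\eta^*/b$ and $p=P(Y=1)$. A *threshold rule* predicts label 1 with probability $\phi(W)$, for a nondecreasing $\phi$. The oracle curve $ROC_{b,G}(v)$ is the largest sensitivity of such a rule at false positive rate $v$. Its Youden index is $J=\max_v\{ROC(v)-v\}$, and its area is $AUC$. We omit subscripts for the true pair $(b,G)$.

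**Example 1.** Let the features be jointly Gaussian, of any dimension, and let $\eta^*$ be affine in them. Let $T$ be any standardized linear score whose correlation $R$ with $\eta^*$ is positive. Condition 1 holds with $b^2=R^2Var(\eta^*)$ and $Var(U)=(1-R^2)Var(\eta^*)$. It continues to hold if $\eta^*$ also contains independent unrecorded features with arbitrary distributions.

### 1.2 Earlier work and identification

Without a model, informative inference on individual risks is impossible (Barber, 2020). Existing approaches to oracle performance therefore use additional information:

- all relevant features (Kong and Valiant, 2018);
- likelihood ratios or soft labels (Hajek and Kang, 2022; Ushio et al., 2025);
- repeated labels (Vinayak et al., 2019);
- intervals already known to cover the true risks (Li and Engelhard, 2026).

None of these is available here.

Omitted independent covariates attenuate logistic coefficients (Gail et al., 1984; Mood, 2010). Mixtures of the form (1.1) were studied by Follmann and Lambert (1989) and Butler and Louis (1997), and Küchenhoff (1995) proved identification in a logistic-normal model.

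The closest ideas come from duration analysis. There, a finite frailty mean identifies the mixed proportional hazard model (Elbers and Ridder, 1982; Ridder, 1990), and the Weibull shape can be estimated from short durations (Honoré, 1990; Ishwaran, 1996). Rates governed by competing tails appear in Khan and Tamer (2010). Deconvolution with an unknown noise scale is treated by Butucea and Matias (2005). To our knowledge, no optimal rate was known in model (1.1) for the slope or the oracle curve.

Our starting point is a logistic counterpart of the Elbers–Ridder argument.

**Proposition 1.** *Assume Condition 1, and let the support of $F$ have a finite accumulation point. The slopes compatible with the law of $(T,Y)$ form a half-line $[b_0,\infty)$ with $b_0>0$, and each determines a unique $G$. Along this half-line, $ROC(v)$ increases to one for every $v\in(0,1)$. If $Ee^U<\infty$ or $Ee^{-U}<\infty$, then $b=b_0$, so the oracle curve is identified.*

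Thus an informative upper band requires a restriction on $U$. We will see that a lower band does not.

## 2. Oracle ROC confidence band

### 2.1 Construction

We restrict only the tails of $U$.

**Condition 2.** For given $\tau>0$ and $L\ge2$, $G$ belongs to
$$\mathcal G=\mathcal G(\tau,L)=\{G:\ P(|U|>L+u)\le Le^{-u^2/(2\tau^2)}\text{ for all }u\ge0\}.$$

We invert a residual test, in the spirit of Davies and Kovac (2001) and Ignatiadis and Wager (2022). Let $\mathcal A$ consist of all pairs $(b',G')$, with $b'>0$ and $G'$ arbitrary, such that
$$\Big|\sum_{i:T_i\in I}\{Y_i-m_{b',G'}(T_i)\}\Big|\le\Big\{\tfrac12\,\#\{i:T_i\in I\}\log(8n/\alpha)\Big\}^{1/2} \tag{2.1}$$
for every half-line $I$. Let $\mathcal A_{\mathcal G}$ be the subset with $G'\in\mathcal G$.

For a candidate pair, let $ROC_n$, $J_n$, $AUC_n$ and $p_n$ be computed with the empirical score distribution $F_n$ in place of $F$. Put
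$$e_n=\frac{2\{\log(4/\alpha)/(2n)\}^{1/2}}{\min(p_n,1-p_n)}.$$
The boundaries of the band are
$$B^{lo}(v)=\inf_{\mathcal A}\{ROC_n(v)-2e_n/v\},\qquad B^{up}(v)=\sup_{\mathcal A_{\mathcal G}}\{ROC_n(v)+2e_n/v\}. \tag{2.2}$$
For the slope, set $b^{lo}=\inf_{\mathcal A}b'$ and $b^{up}=\sup_{\mathcal A_{\mathcal G}}b'$.

### 2.2 Coverage guarantee

**Theorem 1.** *Under Condition 1, for every $n$, $F$, $b$ and $G$, with probability at least $1-\alpha$,*
$$b^{lo}\le b\quad\text{and}\quad B^{lo}(v)\le ROC(v)\ \text{ for all }v\in(0,1].$$
*If Condition 2 also holds, then on the same event $b\le b^{up}$ and $ROC(v)\le B^{up}(v)$ for all $v\in(0,1]$.*

### 2.3 Width and optimality

The width depends on the tails and the smoothness of $F$. Neither is an input to the band.

**Condition 3.** $F$ has a positive bounded density $f$, and $\log f(t)=-\kappa t^2/2+o(t^2)$ as $|t|\to\infty$, for some $\kappa\in[0,\infty)$.

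**Condition 4.** For some $a\in(0,\infty]$, $f$ extends analytically to $|\mathrm{Im}\,z|<a$. For each $a'<a$ there is a $C$ such that $\ell_z(t)=f(t+z)/f(t)$ satisfies
$$|\ell_z(0)|+\int|\ell_z'(t)|\,[F(t)\{1-F(t)\}]^{1/2}dt\le Ce^{C|z|^2},\qquad|\mathrm{Im}\,z|\le a'.$$

Standard examples satisfy both conditions:

- The standard normal has $(\kappa,a)=(1,\infty)$, since $\ell_z(t)=e^{-tz-z^2/2}$.
- The logistic has $(\kappa,a)=(0,\pi)$, since $|\ell_z'|\le Ce^{|z|}$.
- Student's $t_\nu$ has $(\kappa,a)=(0,\sqrt\nu)$, since $|\ell_z'(t)|\le C(1+|z|)^C/(1+t^2)$.

Define
$$\gamma_1=\frac{b^2}{2b^2+\kappa\tau^2},\qquad\gamma=\min\Big(\gamma_1,\frac{ab}{2\pi}\Big). \tag{2.3}$$
Fix $\mathcal V=[v_0,1-v_0]$ with $0<v_0<1/2$. On $\mathcal V$ the width of the band is at most twice
$$D_n=\sup_{v\in\mathcal V}\max\{ROC(v)-B^{lo}(v),\ B^{up}(v)-ROC(v)\}.$$

**Theorem 2.** *Assume Conditions 1 and 2, and let $\varepsilon>0$. Each statement below holds with probability tending to one.*

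*(a) If $F$ is continuous, then $D_n\le\varepsilon$.*

*(b) Under Condition 3, $\max(b-b^{lo},\,b^{up}-b)\le n^{-\gamma_1+\varepsilon}$.*

*(c) Under Conditions 3 and 4, $D_n\le n^{-\gamma+\varepsilon}$.*

*Statements (b) and (c) are uniform over $G\in\mathcal G$.*

Neither term in (2.3) can be improved, even when $F$ is known. Call a band or interval *honest* if, for the given $F$, its coverage is at least $1-\alpha$ for all $b>0$ and $G\in\mathcal G$. Let $a_F$ be the largest half-width of a strip about the real axis in which $F$ has an analytic density, with $a_F=0$ if there is none.

**Theorem 3.** *Let $\alpha<1/2$, and let $\mathrm{LEN}(v)$ be the width at $v$ of any honest band.*

*(a) Suppose $\log P(|T|>x)\le-\kappa x^2/2+o(x^2)$. For every $b>0$, every $G\in\mathcal G(\tau,L_0)$ with $L_0<L$, every $v\in(0,1)$ and every $\gamma'>\gamma_1$,*
$$\liminf_{n\to\infty}P_{b,G}\{\mathrm{LEN}(v)>n^{-\gamma'}\}\ge1-2\alpha.$$
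*The same holds for the length of any honest interval for $b$, $J$ or $AUC$.*

*(b) Suppose $a_Fb<\pi$. At $G=N(0,\tau^2)$, for every $\gamma'>a_Fb/(2\pi)$,*
$$\limsup_{n\to\infty}P_{b,G}\Big\{\sup_{v\in\mathcal V}\mathrm{LEN}(v)>n^{-\gamma'}\Big\}\ge1-2\alpha.$$

Hence $\gamma$ is the optimal exponent whenever Conditions 3 and 4 hold with $a=a_F$, as in the three examples. For a bounded score, or one without an analytic density, no honest band shrinks at a polynomial rate throughout the model.

**Remark 1.** The lower boundary does not involve $\tau$ or $L$. Its bound in Theorem 2 therefore holds for every $\tau$ compatible with the true $G$. It is valid without a tail assumption and adapts to the actual tails.

### 2.4 Youden index and area under the curve

Let $CI_J$ run from $\inf(J_n-2e_n)$ to $\sup(J_n+2e_n)$, both over $\mathcal A_{\mathcal G}$. Define $CI_{AUC}$ in the same way.

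**Proposition 2.** *Under Conditions 1 and 2, both intervals cover on the event of Theorem 1. If Conditions 3 and 4 also hold, $CI_J$ has length at most $n^{-\gamma+\varepsilon}$ with probability tending to one. If $T\sim N(0,1)$, so does $CI_{AUC}$.*

Taking $\kappa=1$ and $a=\infty$ gives the main special case.

**Corollary 1.** *Let $T\sim N(0,1)$ and $R^2=b^2/(b^2+\tau^2)$. The optimal width of honest inference on the oracle ROC curve over $\mathcal V$, and on each of $J$, $AUC$ and $b$, is*
$$n^{-R^2/(1+R^2)+o(1)}.$$

## 3. Application to three omitted-feature classifiers

Zheng, Yang and Song (2025) consider $\eta^*=x_1+1.4x_2+1.8x_3$ with independent standard normal features. Give each of their classifiers coefficients proportional to the true ones on the features it retains, and take $\tau^2=Var(U)$. Corollary 1 yields the following exponents, the first as the limit $\tau\downarrow0$.

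| Classifier | Omitted feature | $R^2$ | Optimal exponent |
|---|---|---|---|
| TM1 | none | 1 | 0.500 |
| TM2 | $x_1$ | 0.839 | 0.456 |
| TM3 | $x_3$ | 0.477 | 0.323 |

The oracle curve can thus be located at a polynomial rate even if the strongest feature is never recorded and is not known to be Gaussian.

A single input can serve all the classifiers. In Example 1, suppose $Var(\eta^*)\le s^2$, $|E\eta^*|\le L$ and $b<s$. For the upper boundary, use $\mathcal G\{(s^2-b'^2)^{1/2},L\}$ for a candidate of slope $b'<s$. Coverage is unchanged. The proof of Theorem 2(c) uses a candidate's tail bound only when $b'>b$, so it gives the exponent $b^2/(b^2+s^2)$. This increases strictly with the classifier's correlation with the oracle.

## 4. Discussion

A consistent proxy is not necessary for covering the oracle ROC curve with a shrinking band. In the Gaussian case, the quality of the classifier determines the optimal exponent of the width.

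The structural assumptions are essential. If $U$ may depend on $T$, one can always take $U=\mathrm{logit}\,m(T)-bT$, and the score is then its own oracle. With a probit link, a Gaussian $U$ is confounded with the slope. The oracle studied here is therefore the one defined by the logistic model.

Our rates are sharp in the exponent only, and the subpolynomial factors may be large. The bound in Theorem 3(b) is along a subsequence. We have not determined the width near the two corners of the curve, nor given an efficient algorithm for (2.2).

## Appendix

### A. Algorithm

**Algorithm 1.**

Step I: Evaluate the trained classifier on independent data to obtain $(T_i,Y_i)$.

Step II: For each $b'>0$, retain the distributions $G'$ satisfying (2.1). These constraints are linear in $G'$.

Step III: Output the envelopes (2.2).

### B. Proofs

Constants $c,C>0$ may depend on $F,b,\tau,L,v_0,\alpha$ and $\varepsilon$. They do not depend on $n$ or on a candidate pair. Write $\Lambda$ for an independent standard logistic variable, so that $Y=1(\eta^*+\Lambda>0)$.

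For $\rho\in(0,1)$ put $\lambda=1-\rho$. Let $N$ be an independent variable with density
$$h_\rho(y)=\frac{\sin\pi\rho}{2\pi\rho\,(\cosh y+\cos\pi\rho)}.$$
The *lift* of $(b,G)$ to slope $b/\rho$ is the pair with residual $(U+N)/\rho$. It rests on the self-decomposability of the logistic law (see Sim, 1993).

**Lemma 1.** *(i) A pair and its lift have the same calibration curve.*

*(ii) We have $h_\rho\ge\lambda\sigma'$ and $EN^2\le\pi^2/3$. If $\lambda\le1/2$, then $h_\rho(y)\le\lambda/(\cosh y-1)$ and $E|N|\le C\lambda\log(1/\lambda)$.*

*(iii) Lifting increases $ROC(v)$ by at least $c\lambda$. The constant is uniform when $v$ and $p$ stay in compact subsets of $(0,1)$ and the laws of $\eta^*$ are tight.*

*Proof.* For $0<\theta<\pi$, a standard residue calculation gives
$$\int\frac{e^{i\omega y}}{\cosh y+\cos\theta}\,dy=\frac{2\pi\sinh\theta\omega}{\sin\theta\,\sinh\pi\omega}.$$
So $N$ has characteristic function $\sinh(\rho\pi\omega)/(\rho\sinh\pi\omega)$. That of $\Lambda$ is $\pi\omega/\sinh\pi\omega$. We may therefore write $\Lambda=N+\rho\Lambda'$, with $\Lambda'$ logistic and independent of $N$. Putting $\tilde\eta=(\eta^*+N)/\rho$ gives $Y=1(\tilde\eta+\Lambda'>0)$. This proves (i) and the variance bound.

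The density bounds follow from $\pi\rho\lambda\le\sin\pi\rho\le\pi\lambda$ and $\sigma'(y)=1/\{2(\cosh y+1)\}$. Splitting the integral for $E|N|$ at $|y|=\lambda$ completes (ii).

For (iii), let $\phi$ and $\tilde\phi$ be the optimal rules at false positive rate $v$ based on $\eta^*$ and $\tilde\eta$. Let $q$ be the threshold of $\tilde\phi$ on the probability scale. The false positive terms cancel, so
$$(1-q)p\,\{\widetilde{ROC}(v)-ROC(v)\}=E[\{\sigma(\tilde\eta)-q\}(\tilde\phi-\phi)].$$
The integrand on the right is nonnegative. Also $1-q\ge(1-p)v$ and $E(1-\phi)\ge(1-p)(1-v)$.

Choose $C$ with $E\{(1-\phi)1(\eta^*>-C)\}\ge c$. For $C'$ large, the event $\{\eta^*>-C,\ N>C'\}$ implies $\sigma(\tilde\eta)-q\ge(1-p)v/2$ and $\tilde\phi=1$. Since $N$ is independent of $\eta^*$ and $P(N>C')\ge\lambda\sigma(-C')$, (iii) follows. □

**Lemma 2.** *Suppose that the sensitivity and the false positive rate of every threshold rule differ by at most $e$ between two models. Then $ROC(v)$ differs by at most $2e/v$, and $J$ and $AUC$ differ by at most $2e$. For $ROC(v)$ and $J$, it suffices to check the rules that are optimal in either model.*

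*Proof.* Extend the curves by one beyond $v=1$. Using the first model's optimal rule in the second gives $ROC_1(v)\le ROC_2(v+e)+e$. Concavity gives $ROC_2(v+e)\le ROC_2(v)+e/v$. Integrating the first inequality handles $AUC$, and the claim for $J$ is immediate. Finally, exchange the models. □

Lifting replaces $W$ by $W+N/b$ and keeps $Y$. If $F$ has a bounded density, then so does $W$, and
$$E|\phi(W+N/b)-\phi(W)|\le\|f\|_\infty E|N|/b.$$
Suppose also that $\lambda\le1/2$, and that $b$, $p$ and $1-p$ are bounded away from zero. Lemmas 1 and 2 then show that lifting changes $J$, $AUC$ and the curve on $\mathcal V$ by at most
$$C\lambda\log(1/\lambda). \tag{B.1}$$

Put $\delta=C_1(\log n/n)^{1/2}$, with $C_1$ large. Call a candidate *close* if $\Delta=m_{b',G'}-m$ satisfies
$$\Big|\int_I\Delta\,dF\Big|\le\delta F(I)^{1/2}\quad\text{for every half-line }I. \tag{B.2}$$
In particular, its prevalence is within $\delta$ of $p$.

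**Lemma 3.** *With probability tending to one, $\|F_n-F\|_\infty\le\delta$ and every member of $\mathcal A$ is close.*

*Proof.* Put $d=(\log n/n)^{1/2}$. Bernstein's inequality at the quantiles $j/n$, together with monotonicity, gives
$$|F_n(I)-F(I)|\le C\{dF(I)^{1/2}+d^2\}$$
for all half-lines, with probability tending to one. By Hoeffding's inequality, the true pair satisfies (2.1) with the logarithm replaced by $3\log n$, also with probability tending to one.

On these events every member of $\mathcal A$ has $|\int_I\Delta\,dF_n|\le CdF_n(I)^{1/2}$. The function $\Delta$ is bounded by one and has variation at most two. Integration by parts gives $|\int_I\Delta\,dF|\le C\{dF(I)^{1/2}+d^2\}$. This proves (B.2) when $F(I)\ge d^2$. Otherwise use the trivial bound $F(I)\le dF(I)^{1/2}$. □

The next lemma is the main step. Lifting creates high-risk individuals among those with very low scores. A high moment of the risk detects them.

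**Lemma 4.** *Assume Conditions 1–3. For large $n$, every close candidate has $b'\ge b-n^{-\gamma_1+\varepsilon}$. If also $G'\in\mathcal G$, then $b'\le b+n^{-\gamma_1+\varepsilon}$.*

*Proof.* Label the true pair and the candidate as $(b_1,G_1)$ and $(b_2,G_2)$, with $b_1<b_2$. In both cases to be proved, $G_2\in\mathcal G$ and $b_2\ge b$. Moreover $b_2\le C$, because $m_{b_2,G_2}(t)\le Ce^{b_2t}$ while (B.2) gives $\int_{-\infty}^{-1}m_{b_2,G_2}\,dF\ge c$.

Lift the first pair to slope $b_2$. It suffices to bound $\lambda=1-b_1/b_2$. We may assume $3\varepsilon<\gamma_1$. Set
$$x=(2\tau^2\gamma_1\log n)^{1/2}/b,\qquad K=\lceil bx/\tau^2\rceil.$$
Then $e^{-b^2x^2/(2\tau^2)}=n^{-\gamma_1}$, $\ \delta e^{\kappa x^2/4}=n^{-\gamma_1+o(1)}$ and $C^K=n^{o(1)}$.

*Step 1: $\Delta$ is small near $-x$.* Consider a subinterval of $[-x-1,-x+1]$ of length $h$. Its $F$-mass is at least $he^{-\kappa x^2/2+o(x^2)}$. By (B.2), the integral of $\Delta\,dF$ over it has modulus at most $\delta e^{-\kappa x^2/4+o(x^2)}$. It therefore contains a point where $|\Delta|\le n^{-\gamma_1+o(1)}/h$.

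The function $\Delta$ is analytic and bounded by two on $|\mathrm{Im}\,z|\le\pi/(2b_2)$. Hence its derivatives of each fixed order are bounded on the real line. For $|t+x|\le1/2$, choose one such point in each interval $[t+2jh,t+(2j+1)h]$, $0\le j<k$. Lagrange interpolation gives
$$|\Delta(t)|\le C_k\{n^{-\gamma_1+o(1)}/h+h^k\}.$$
With $h=n^{-\varepsilon}$ and a fixed $k\ge1/\varepsilon$, this is at most $n^{-\gamma_1+2\varepsilon}$.

Apply the two-constants theorem on the upper and lower half-discs of a fixed small radius about $-x$. The harmonic measure of the diameter tends to one at the center. So, for some fixed $r>0$,
$$|\Delta(z)|\le n^{-\gamma_1+3\varepsilon}\quad\text{whenever }|z+x|\le r. \tag{B.3}$$

*Step 2: risk moments.* For a pair with slope $b_2$, let $Q=\sigma(-b_2x+U)$ be the risk at score $-x$. With $\zeta=e^{b_2(z+x)}$, its calibration curve satisfies
$$\frac{m(z)}{\zeta}=E\frac{Q}{1+Q(\zeta-1)}=\sum_{k\ge0}(1-\zeta)^kEQ^{k+1},\qquad|\zeta-1|<1.$$
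Let $Q_1$ refer to the lifted first pair and $Q_2$ to the second pair. Cauchy's inequality on a fixed small circle about $\zeta=1$, with (B.3), gives
$$|EQ_1^K-EQ_2^K|\le C^Kn^{-\gamma_1+3\varepsilon}.$$
Since $G_2\in\mathcal G$,
$$EQ_2^K\le e^{-Kbx}\int e^{Ku}G_2(du)\le e^{-Kbx+K^2\tau^2/2+CK}=n^{-\gamma_1+o(1)}.$$
In the other direction, $h_\rho\ge\lambda\sigma'$ gives $P(Q_1>1/2)\ge\lambda\,m_{b_1,G_1}(-x)$. Here $m_{b_1,G_1}(-x)\ge ce^{-bx}-|\Delta(-x)|=n^{-o(1)}$. Thus $EQ_1^K\ge2^{-K}\lambda n^{-o(1)}$.

Combining these bounds gives $\lambda\le n^{-\gamma_1+3\varepsilon+o(1)}$. As $\varepsilon$ is arbitrary, the lemma follows. □

Write $A_y(c)=P(W>c,Y=y)$ for $y=0,1$.

**Lemma 5.** *Assume Conditions 3 and 4. Let two pairs have a common slope $\bar b\ge b$, and let the difference $\Delta$ of their calibration curves satisfy (B.2). For each fixed $C_0\ge1$, their functions $A_y$ differ on $[-C_0,C_0]$ by at most $C\delta^{\min(1,ab/\pi)-\varepsilon}$, uniformly in $\bar b$. If $F=N(0,1)$, they differ by at most $C\delta(1+|c|)e^{c^2/2}$ at every $c$.*

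*Proof.* We use a form of Stieltjes inversion (Widder, 1941). Geometric expansion gives
$$\frac1{2\pi}\int_{-\pi}^{\pi}\sigma(u-iy)\,dy=1(u>0),\qquad u\ne0.$$
The integral of the modulus is at most $C\{1+\log_+(1/|u|)\}$. Since $W$ has a bounded density, Fubini's theorem applies below. We also use the identity
$$\sigma(u-z)-\sigma(u)=(1-e^z)\,\sigma(u-z)\{1-\sigma(u)\}.$$

Let $\Phi(z)=\int\Delta(t-z)f(t)\,dt$, which is the difference of $E\sigma\{\bar b(W-z)\}$ between the two pairs. The differences of $A_0(c)+A_1(c)$ and of $A_0(c)$ are, respectively,
$$\frac{\bar b}{2\pi}\int_{-\pi/\bar b}^{\pi/\bar b}\Phi(c+iy)\,dy,\qquad\frac{\bar b}{2\pi}\int_{-\pi/\bar b}^{\pi/\bar b}\frac{\Phi(c+iy)-\Phi(0)}{1-e^{\bar b(c+iy)}}\,dy. \tag{B.4}$$

For real $z$ we have $\Phi(z)=\int\Delta\ell_z\,dF$. Condition 4 makes $\int|f(t+z)|\,dt$ locally bounded, so this formula continues $\Phi$ analytically to $|\mathrm{Im}\,z|<a$. Substitute $\ell_z(t)=\ell_z(0)+\int_0^t\ell_z'$, exchange the integrals and apply (B.2). For each $a'<a$ we obtain
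$$|\Phi(z)|\le C\delta e^{C|z|^2},\qquad|\mathrm{Im}\,z|\le a'. \tag{B.5}$$

Suppose $\pi/\bar b>a'$, and take $\varepsilon<a'b/\pi$. The function
$$z\mapsto\int\Delta(t-z+ia')f(t+ia')\,dt$$
agrees with $\Phi$ on $\mathrm{Im}\,z=a'$. It continues $\Phi$ up to height $a'+(1-\varepsilon)\pi/\bar b$, with a bound independent of $\bar b$. Apply the three-lines theorem to $\Phi(z)e^{-Cz^2}$ between these two heights. At heights up to $\pi/\bar b$, the resulting exponent of $\delta$ is at least $a'\bar b/\pi-\varepsilon$. Conjugation handles the lower half-plane.

Take $a'$ near $a$, or $a'=\pi/b$ if $ab>\pi$, and rename $\varepsilon$. In all cases,
$$|\Phi|\le C\delta^{\min(1,ab/\pi)-\varepsilon}\quad\text{on }\{|\mathrm{Re}\,z|\le C_0,\ |\mathrm{Im}\,z|\le\pi/\bar b\}.$$
The quotient $\{\Phi(z)-\Phi(0)\}/(1-e^{\bar bz})$ is analytic on this rectangle. On the boundary, its denominator has modulus at least $1-e^{-b}$. The maximum principle therefore bounds both integrands in (B.4).

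For the normal density, $F(t)\{1-F(t)\}\le e^{-t^2/2}$. Direct integration sharpens (B.5) to $C\delta(1+|z|)e^{(\mathrm{Re}\,z)^2/2}$. Taking $C_0=\max(1,|c|)$ proves the last claim. □

**Proof of Proposition 1.** By analyticity, the law of the data determines $m$ on the whole line. This is the distribution function of $-E$, where $E=(U+\Lambda)/b$. The characteristic function of $\Lambda$ has no zeros, so the slope determines $G$.

By Lemma 1, every slope above a compatible one is compatible. Their infimum $b_0$ is positive, because a compatible slope is at least $4\sup_t dm/dt$. It is attained, by Lévy's continuity theorem applied to the quotient of characteristic functions.

Every compatible pair with slope above $b_0$ is thus a lift. Since $h_\rho\ge\lambda\sigma'$, its residual has $Ee^{U}=Ee^{-U}=\infty$. Monotonicity of the curve is Lemma 1(iii). Finally, at slope $b'$ the rule $1(W>0)$ has error at most
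$$P(|T+E|\le h)+P(|\Lambda|>b'h)$$
for every $h>0$. The law of $T+E$ is fixed and continuous, so the error tends to zero as $b'\to\infty$. □

**Proof of Theorem 1.** Given the scores, half-lines select at most $2n$ nonempty subsets. Hoeffding's inequality shows that the true pair belongs to $\mathcal A$ with probability at least $1-\alpha/2$. Massart's (1990) inequality states that $P(\|F_n-F\|_\infty>d)\le2e^{-2nd^2}$. So $\|F_n-F\|_\infty\le\{\log(4/\alpha)/(2n)\}^{1/2}$ with probability at least $1-\alpha/2$.

For a threshold rule $\phi$, consider the functions
$$m(t),\qquad E(Y\phi\mid T=t),\qquad E\{(1-Y)(1-\phi)\mid T=t\}.$$
Each is monotone with values in $[0,1]$, so its integrals under $F$ and $F_n$ differ by at most $\|F_n-F\|_\infty$. Sensitivity and specificity consequently differ by at most
$$2\|F_n-F\|_\infty/\min(p_n,1-p_n)\le e_n.$$
Lemma 2 completes the proof. □

**Proof of Theorem 2.** Work on the event of Lemma 3. For accepted candidates, $p_n$ stays away from zero and one. By the preceding proof, the padding in (2.2) and the replacement of $F_n$ by $F$ contribute $O(\delta)$. It remains to compare the population curves of close candidates with the true curve.

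(a) Take any sequence of close candidates $(b_n,G_n)$, and pass to a subsequence on which $b_n$ converges in $[0,\infty]$.

Suppose $b_n\to\infty$. The candidate's Bayes error is at most $\sup_uE\sigma(-b_n|T+u|)$, which tends to zero because $F$ is continuous. Its curve therefore tends to one on $\mathcal V$. This case cannot occur with $G_n\in\mathcal G$: tightness would force $m_{b_n,G_n}(t)\to1(t>0)$ for $t\ne0$, contradicting (B.2).

Suppose instead that $b_n$ is bounded. By Montel's theorem, a further subsequence of calibration curves has an analytic limit. By (B.2) this limit equals $m$ almost everywhere under $F$, hence everywhere. As in Proposition 1, the limiting slope is positive and $G_n$ converges weakly. The limiting pair is compatible with the data, and the curves converge on $\mathcal V$ by Lemma 2.

Since $b=b_0$, the limiting curve is at least the true curve. If $G_n\in\mathcal G$, the two are equal because $\mathcal G$ is weakly closed. This proves (a).

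(b) This is Lemma 4.

(c) Given a close candidate, lift whichever of it and the true pair has the smaller slope. They then share the slope $\bar b=\max(b,b')$.

The class-conditional laws of $W$ in the lifted true model are tight uniformly in $\bar b$, since $EN^2\le\pi^2/3$. Choose $C_0$ so that its false positive rate exceeds $1-v_0/2$ at $-C_0$ and is below $v_0/2$ at $C_0$. By Lemma 5, for large $n$ the optimal thresholds for $v\in\mathcal V$ lie in $[-C_0,C_0]$ in both models. Lemmas 5 and 2 show that the two curves differ by at most $n^{-\gamma+\varepsilon}$ on $\mathcal V$.

If $b'<b$ or $G'\in\mathcal G$, Lemma 4 and (B.1) show that the lift changed its curve by at most $n^{-\gamma_1+2\varepsilon}$. This gives a two-sided bound. In the remaining case only a lower bound on the candidate's curve is needed. It holds because lifting can only raise the true curve. Renaming $\varepsilon$ proves (c).

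All constants in (b) and (c) are uniform over the tight class $\mathcal G$. □

**Proof of Proposition 2.** Coverage follows from Lemma 2 as in Theorem 1. At common slope $\bar b$, a model's Youden threshold is the logit of its prevalence divided by $\bar b$. This is bounded, so the proof of Theorem 2(c) applies to $J$.

For $AUC$, let $F=N(0,1)$ and take a close candidate with $G'\in\mathcal G$. Lift to a common slope. Here $\lambda\le n^{-\gamma+\varepsilon}$, and (B.1) controls the effect of the lift.

Let $\mu$ be the sum of the two laws of $W$, and let $d(c)$ be the sum over $y$ of the absolute differences of $A_y(c)$. We have
$$p(1-p)AUC=\int A_1(c)\,P(W\in dc,Y=0).$$
Integration by parts bounds the difference of the areas by $C(\delta+\int d\,d\mu)$.

Define $c_n$ by $\delta=e^{-(1+R^2)c_n^2/2}$. Chernoff's bound and $P(|N|>1)\le C\lambda$ give
$$\mu(|w|>c)\le n^{o(1)}e^{-R^2c^2/2}+C\lambda,\qquad0\le c\le c_n.$$
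On $[-c_n,c_n]$, use the last claim of Lemma 5 and sum over unit intervals. Outside this interval, $d\le C\{\delta+\mu(|w|>c_n)\}$. Together these give
$$\int d\,d\mu\le n^{o(1)}\big(e^{-R^2c_n^2}+\lambda+\delta\big).$$
Finally, $e^{-R^2c_n^2}=\delta^{2R^2/(1+R^2)}=n^{-\gamma+o(1)}$. □

**Proof of Theorem 3.** Suppose the laws of the sample under two admissible pairs are within $o(1)$ in total variation. Then, under either law, an honest procedure covers both targets with probability at least $1-2\alpha-o(1)$. We construct such pairs.

(a) A lift is indistinguishable from the truth but violates Condition 2. We repair its tails by moment matching, a device used in lower bounds by Lepski et al. (1999). Constants here may also depend on $L_0$ and $v$.

Choose $\gamma_1<\gamma''<\min(\gamma',1)$, and put
$$\lambda=n^{-\gamma''},\quad K=\lceil\log n\rceil,\quad u_*=\tau\{2\log(1/\lambda)\}^{1/2},\quad u_0=u_*-5\log K.$$

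*Construction.* Let $G^\flat$ be $G$ conditioned on $|U|\le\log n$. This changes $G$ by $o(n^{-2})$ in total variation. Lift $(b,G^\flat)$ to slope $\tilde b=b/\rho$, where $\rho=1-\lambda$.

Put $j=(L-L_0)/2$. Split the lifted residual law as $G_s+G_l$, according to whether $|N|\le j$ or $|N|>j$. By Lemma 1(ii), the density of $G_l$ is at most $C\lambda e^{-\rho|u|}$ everywhere and at least $c\lambda e^{-\rho|u|}$ for $|u|\ge u_0$.

On each of the tails $u>u_0$ and $u<-u_0$, use the variable $s=e^{u_0-|u|}\in(0,1)$. Replace that tail of $G_l$ by its $K$-point Gauss quadrature in $s$. The new weights are positive, and the moments of orders $0,\dots,2K-1$ are preserved. Call the resulting probability measure $\tilde G$.

*Admissibility.* Up to normalization, the weight in $s$ is comparable to $s^{\rho-1}$. By exactness of the quadrature, each node equals the ratio of the weighted integrals of $sP^2$ and $P^2$, where $P$ is its Lagrange polynomial. Markov's polynomial inequality gives $|P|\ge\|P\|_\infty/2$ on a subinterval of $[0,1]$ of length $c/K^2$. Each node is therefore at least
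$$c\,\frac{\int_0^1sP^2\,ds}{\|P\|_\infty^2}\ge cK^{-4}.$$
So, for large $n$, the modified $G_l$ is supported in $|u|\le u_*-1$. Its total mass is at most $C\lambda=Ce^{-u_*^2/(2\tau^2)}$. Its mass on $|u|>L+y$ is consequently $o(1)e^{-y^2/(2\tau^2)}$, uniformly in $y\ge0$.

The corresponding mass of $G_s$ vanishes for $y>2\log n$. For smaller $y$ we have $\rho(L+y)-j\ge L_0+y$, so this mass is at most $\{L_0+o(1)\}e^{-y^2/(2\tau^2)}$. Hence $\tilde G\in\mathcal G(\tau,L)$.

*Indistinguishability.* Let $m^\flat=m_{b,G^\flat}$ and $\Delta=m_{\tilde b,\tilde G}-m^\flat$. By Lemma 1(i), $\Delta$ is exactly the quadrature error.

If $\tilde b|t|\le u_0-1$, then on either tail $\sigma(\tilde bt+u)$ is a geometric series in $s$ with ratio of modulus at most $e^{-1}$. Thus $|\Delta(t)|\le Ce^{-2K}\le Cn^{-2}$.

For every $t$, the inequalities $\sigma(y)\le e^{y/2}$ and $1-\sigma(y)\le e^{-y/2}$ give $|\Delta(t)|\le C\lambda e^{-b|t|/2}$. Indeed, $e^{|u|/2}$ has integral $O(\lambda)$ under both $G_l$ and its modification. Also $m^\flat(1-m^\flat)\ge ce^{-b|t|}$.

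The chi-squared divergence for one observation is therefore
$$\int\frac{\Delta^2\,dF}{m^\flat(1-m^\flat)}\le Cn^{-4}e^{u_0}+C\lambda^2P(\tilde b|T|>u_0-1)\le o(n^{-1})+\lambda^{2+\kappa\tau^2/b^2+o(1)}.$$
Since $2+\kappa\tau^2/b^2=1/\gamma_1$, this is $o(n^{-1})$.

*Separation.* We have $\tilde b-b\ge b\lambda$. By Lemma 1(iii), the lift raises the curve everywhere, and by at least $c\lambda$ on any fixed compact subset of $(0,1)$. Truncation and quadrature change the residual laws by
$$o(n^{-2})+O(\lambda e^{-\rho u_0})=o(\lambda)$$
in total variation. By Lemma 2, $ROC(v)$ and $AUC$ increase overall by at least $c\lambda$. So does $J$, since the true Youden maximum is attained at some point of $(0,1)$. As $c\lambda>n^{-\gamma'}$ eventually, (a) follows.

(b) We may assume $\gamma'<1/2$. Let $g$ be the $N(0,\tau^2)$ density. For $\theta\in\{0,\pi/2\}$, define
$$g_\omega(u)=g(u)\big[1+\tfrac12\{\cos(\omega u+\theta)-e^{-\omega^2\tau^2/2}\cos\theta\}\big].$$
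This is a density bounded by $2g$, so it belongs to $\mathcal G$. Keep the slope $b$.

Choose $y<\pi$ with $2y\gamma'>a_Fb$. Shift the contour in (1.1) to height $y$, and use $|\sigma(u+iy)|\le\sigma(u)/\cos(y/2)$ and the same bound for $1-\sigma$. This gives
$$|m_\omega-m|\le Ce^{-y\omega}\min(m,1-m).$$
The chi-squared divergence for one observation is thus $O(e^{-2y\omega})$. Samples of size $n=\lfloor e^{2y\omega}/\omega\rfloor$ are indistinguishable as $\omega\to\infty$.

Suppose the assertion fails. Then, for all large $\omega$, with positive probability the band covers both curves and has width at most $n^{-\gamma'}$ on $\mathcal V$. So the curves on $\mathcal V$ differ by $O(e^{-A\omega})$ for some $A\in(a_Fb,y)$. The prevalences do as well.

Consider
$$H(q)=E\{\sigma(\eta^*)-q\}_+=\max_v\{(1-q)p\,ROC(v)-q(1-p)v\}.$$
Choose a nondegenerate compact interval of $q\in(0,1)$ on which the true maximizer lies in the interior of $\mathcal V$. Since $g_\omega\to g$ weakly, the perturbed maximizers eventually lie in $\mathcal V$ too. On this interval $H_\omega-H=O(e^{-A\omega})$, while its $k$th derivative is $O(\omega^k)$. Apply the interpolation inequality
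$$\|h''\|_\infty\le C_k\big(\|h\|_\infty+\|h\|_\infty^{1-2/k}\|h^{(k)}\|_\infty^{2/k}\big)$$
with $k$ large. It gives $H_\omega''-H''=O(e^{-A'\omega})$ for some $A'>a_Fb$.

Now $H''$ is the density of $\sigma(\eta^*)$. Hence the densities of $\eta^*$ differ by $O(e^{-A'\omega})$ at a fixed point $c$. Using both values of $\theta$,
$$\int g(c-bt)e^{-i\omega bt}F(dt)=O(e^{-A'\omega}).$$
By Fourier inversion, the measure $g(c-bt)F(dt)$ has a density analytic in $|\mathrm{Im}\,t|<A'/b$. Since $g$ is entire and has no zeros, so does $F$. This contradicts the definition of $a_F$. □
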